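# ON THE POINTS AT WHICH A METRIC CONDITION ON SETS HAS TO BE TESTED

Claude

*Autonomous unpublished manuscript*

**Abstract:** The intersection rule for the tangent cones to finitely many closed sets in a normed space is usually derived from a metric inequality. We prove that the inequality can be omitted at all points whose set of violated constraints belongs to a given family, provided this family satisfies a homotopy condition involving only the tangent cones at the reference point. In $\mathbb R^n$, for prescribed tangent cones and for families containing the violation sets of these cones, we show that the condition, imposed in a dense set of directions, is also necessary. For inequality systems with nonzero gradients we obtain a constraint qualification that contains no metric estimate and, for $C^1$ data, is strictly weaker than the metric inequality. We also show that no algorithm recognizes all the admissible families.

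**Keywords:** metric conditions · tangent cones · constraint qualification conditions · homotopy

**Mathematics Subject Classification (2020):** 49J53 · 90C46 · 55M20

## 1 Introduction and preliminaries

This work is motivated by a theorem of Durea, Maxim and Strugariu on adding a constraint to an optimization problem. Let $M_i$, $i\in I:=\{1,\dots,m\}$, be closed subsets of a normed space, let $M$ be their intersection, and let $\bar x\in M$. Optimality conditions on $M$ rest on the relations

$$T_B(M_k,\bar x)\cap\bigcap_{i\ne k}T_U(M_i,\bar x)\subset T_B(M,\bar x)\quad(k\in I),\qquad \bigcap_{i\in I}T_U(M_i,\bar x)=T_U(M,\bar x)\tag{1.1}$$

between Bouligand and Ursescu tangent cones. According to [5, Theorem 3.1], they hold for $m=2$ if, for some $\mu>0$,

$$d(x,M_1\cap M_2)\le\mu\,d(x,M_2)\quad\text{for all }x\in M_1\text{ close to }\bar x.\tag{1.2}$$

Condition (1.2) is the metric inequality

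$$d(x,M)\le\mu\max_{i\in I}d(x,M_i),\tag{1.3}$$

omitted at the points that violate the first constraint. By [5, Proposition 3.3], this omission only changes the constants. We ask at which points (1.3) can be omitted without losing (1.1), when points are sorted by the constraints they violate. The answer is topological, and it leads to hypotheses that no longer imply (1.3).

The closest earlier results are the following. For two sets in a Banach space, (1.1) is derived from (1.3), under the name of subtransversality, in [3, Proposition 4.1]. The restriction of such inequalities to directional neighborhoods follows Gfrerer [7]. Violated constraints enter the quasinormality condition of Hestenes [10] (see also [2]). For locally Lipschitz gradients, however, even its relaxed form is equivalent to an error bound [1], and so implies (1.3). Fixed point arguments under transversality assumptions go back to Halkin [8] and Boltyanskii [4]. We borrow from Musin [13] the idea that the homotopy class of a cover obstructs its extension, and from McCord [12] and Stong [16] the language of finite spaces. Franek and Krčál [6] characterized robust zeros of maps by an extension problem and deduced undecidability. Our converse and undecidability theorems are in the same spirit, but concern a different question.

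The second section presents two systems for which the tangent formula holds while (1.3) fails. The third section contains the main result, Theorem 3.2, which includes [5, Theorem 3.1]. It also determines the families that can be omitted for all closed sets (Corollary 3.3) and gives a finite dimensional converse for prescribed tangent cones and families containing their violation sets (Theorem 3.6). Section four treats differentiable inequality constraints with nonzero gradients, for which the criterion reduces to the homotopy class of one map on a sphere. Some comments on the scope of the results close the paper.

Throughout, $X\neq\{0\}$ is a real normed space and $B(x,r)$ is an open ball. For $T\subset\mathbb R$ and $A\subset X$ we put $TA:=\{ta\mid t\in T,\ a\in A\}$. The Bouligand, Ursescu and Dubovitskij–Miljutin cones to $A$ at $\bar x\in A$ are

$$\begin{aligned}
T_B(A,\bar x)&=\{u\mid \liminf_{t\downarrow0}t^{-1}d(\bar x+tu,A)=0\},\\
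T_U(A,\bar x)&=\{u\mid \lim_{t\downarrow0}t^{-1}d(\bar x+tu,A)=0\},\\
T_{DM}(A,\bar x)&=\{u\mid \exists\varepsilon>0,\ \bar x+(0,\varepsilon)B(u,\varepsilon)\subset A\}.
\end{aligned}$$

The first two are closed, the third is open, and $T_{DM}\subset T_U\subset T_B$. Moreover, $u\notin T_B(A,\bar x)$ if and only if $\bar x+(0,\varepsilon)B(u,\varepsilon)$ misses $A$ for some $\varepsilon>0$.

We give $2^I$ the topology in which the smallest neighborhood of a set consists of its supersets. Thus $\sigma:Z\to2^I$ is continuous exactly when all the sets $\{z\mid i\in\sigma(z)\}$ are open. A family $\mathcal P\subset2^I$ carries the induced topology, which depends only on its ordering by inclusion. We need four elementary facts.

**(F1)** If $\sigma_0,\sigma_1:Z\to\mathcal P$ are continuous and $\sigma_0(z)\subset\sigma_1(z)$ for all $z$, then they are homotopic in $\mathcal P$. Indeed, use $\sigma_0$ for times in $[0,1/2]$ and $\sigma_1$ for times in $(1/2,1]$.

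**(F2)** Two members of $\mathcal P$ are joined by a path in $\mathcal P$ exactly when they are linked by a finite sequence of members in which consecutive terms are comparable. The resulting classes are the *components* of $\mathcal P$. We call a component *free* if its members have no common element.

**(F3)** If $Z$ is a metric space and $\sigma:Z\to2^I$ is continuous, there are continuous functions $\rho_i\ge0$ with $\sigma(z)=\{i\mid\rho_i(z)>0\}$. One can take $\rho_i(z)=\min\{1,d(z,\{z'\mid i\notin\sigma(z')\})\}$, where $d(z,\emptyset)=\infty$.

**(F4)** Let $V\ne\{0\}$ be finite dimensional, with unit sphere $S_V$ and closed unit ball $D_V$. A continuous map on $S_V$ is homotopic to a constant if and only if it extends continuously to $D_V$. By Brouwer's theorem, a continuous $y:D_V\to V^*$ with $y(v)(v)>0$ on $S_V$ has a zero.

## 2 Two systems of inequalities

Let $g_i:X\to\mathbb R$, $i\in I$, be continuous on $X$ and Fréchet differentiable at $\bar x$, with

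$$g_i(\bar x)=0,\qquad a_i:=\nabla g_i(\bar x)\ne0,\qquad M_i:=\{x\mid g_i(x)\le0\}.\tag{2.1}$$

A first-order expansion (see [5, Section 2]) gives

$$T_B(M_i,\bar x)=T_U(M_i,\bar x)=\{u\mid a_i(u)\le0\},\qquad T_{DM}(M_i,\bar x)=\{u\mid a_i(u)<0\}.$$

Hence (1.1) becomes

$$T_B(M,\bar x)=T_U(M,\bar x)=L:=\{u\mid a_i(u)\le0,\ \forall i\in I\}.\tag{2.2}$$

This holds under the Mangasarian–Fromovitz condition, which asks for some $e$ with $a_i(e)<0$ for all $i$.

It is left open in [5], after Example 3.9, whether the Mangasarian–Fromovitz condition implies (1.2). For $C^1$ data it does, and this is classical [14]: if $a_i(e)\le-2$ for all $i$, then $x+(\max_i g_i(x))e\in M$ for infeasible $x$ near $\bar x$. For differentiable data, as in [5, Corollary 3.7], it does not.

**Example 2.1** Let $\varphi(x)=x^2\sin(x^{-2})$, $\varphi(0)=0$, and consider on $\mathbb R^2$ the differentiable functions $g_1=y-\varphi(x)$ and $g_2=y+\varphi(x)$. Both gradients at the origin equal $(0,1)$, so the Mangasarian–Fromovitz condition holds. Put $x_n=(2\pi n+\pi/2)^{-1/2}$ and $x_n'=(2\pi n-\pi/2)^{-1/2}$. Then $p_n=(x_n,x_n^2)\in M_1$ and $(x_n',x_n^2)\in M_2$, so $d(p_n,M_2)=O(x_n^3)$. Since $M\subset\{y\le0\}$, we have $d(p_n,M)\ge x_n^2$. Thus (1.2) fails.

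The next system is polynomial and satisfies neither condition.

**Example 2.2** Let $k$ be an odd positive integer and consider on $\mathbb R^3$, at $\bar x=0$,

$$g_1=x,\qquad g_2=-x+(z^4-y^2)^k,\qquad g_3=y-z^2,\qquad g_4=-y-z^2.$$

Here $L$ is the $z$-axis and $M=\{x=0,\ |y|=z^2\}$, so (2.2) holds. For $p=(0,0,t)$ with $|t|\le1$ we have

$$\max_i d(p,M_i)\le t^{4k},\qquad d(p,M)\ge t^2/4.$$

Therefore (1.3) fails along both directions of $L$. It still fails if the maximum is raised to any power greater than $1/(2k)$.

Constraints 3 and 4 are never violated together. If 1 and 2 are both violated, then $|y|<z^2$, so 3 and 4 hold. Thus the set of constraints violated at an infeasible point is one of

$$\{1\},\ \{1,3\},\ \{3\},\ \{2,3\},\ \{2\},\ \{2,4\},\ \{4\},\ \{1,4\},\ \{1,2\}.\tag{2.3}$$

Example 4.4 will show that this list and the four gradients already force (2.2).

## 3 A metric condition on part of the space

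We return to arbitrary closed sets $M_i$ and $\bar x\in M$. Define

$$J(x):=\{i\mid x\notin M_i\},\qquad \tau(v):=\{i\mid v\notin T_B(M_i,\bar x)\},\qquad I(v):=\{i\mid v\notin T_{DM}(M_i,\bar x)\}.$$

So $J(x)$ lists the constraints violated at $x$. The set $\tau(v)$ lists those certainly violated in the direction $v$, and $I(v)$ those possibly violated in that direction. The maps $J$ and $\tau$ are continuous.

Let $\mathcal P$ be a family of nonempty subsets of $I$. We shall require (1.3) only on

$$\Gamma:=\{x\in X\setminus M\mid J(x)\notin\mathcal P\}.$$

For $E\subset I$ put $\mathcal P_E:=\{J\in\mathcal P\mid J\subset E\}$. Suppose $Q\subset X$ and $\tau(Q)\subset\mathcal P_E$. We say that $\tau$ is *$E$-trivial on $Q$* if $\tau|_Q$ is homotopic in $\mathcal P_E$ to a constant lying in a free component of $\mathcal P_E$. For $Q=\emptyset$ this means that $\mathcal P_E$ has a free component. Triviality passes to subsets of $Q$.

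**Definition 3.1** *For $u\in X$ and $\varepsilon>0$ let $W(u,\varepsilon):=\{v\in B(u,\varepsilon)\mid\tau(v)\in\mathcal P_{I(u)}\}$. The family $\mathcal P$ is* removable at $u$ *if, for every $\varepsilon>0$, there is a compact, possibly empty, subset of $W(u,\varepsilon)$ on which $\tau$ is not $I(u)$-trivial. It is* weakly removable at $u$ *if, for every $\varepsilon>0$, the map $\tau$ is not $I(u)$-trivial on $W(u,\varepsilon)$.*

The first property implies the second. Both depend only on $\mathcal P$ and on the tangent cones to the individual sets at $\bar x$.

**Theorem 3.2** *Let $X$ be a normed space, $M_1,\dots,M_m\subset X$ closed sets, $\bar x\in M$ and $u\in X$. Suppose that there are $s,\mu>0$ such that*

$$d(x,M)\le\mu\max_{i\in I}d(x,M_i),\qquad\forall x\in\Gamma\cap\big(\bar x+(0,s)B(u,s)\big).\tag{3.1}$$

*(i) If $\mathcal P$ is removable at $u$, then, for every $k\in I$,*

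$$u\in T_B(M_k,\bar x)\cap\bigcap_{i\ne k}T_U(M_i,\bar x)\ \Longrightarrow\ u\in T_B(M,\bar x),$$

*and*

$$u\in\bigcap_{i\in I}T_U(M_i,\bar x)\ \Longrightarrow\ u\in T_U(M,\bar x).$$

*(ii) If $\mathcal P$ is weakly removable at $u$ and $u\in\bigcap_{i\in I}T_U(M_i,\bar x)$, then $u\in T_B(M,\bar x)$.*

**Proof.** Take $\bar x=0$ and write $E:=I(u)$. Suppose that one of the conclusions fails. Then there are $c>0$ and a set $T\subset(0,\infty)$ accumulating at $0$ such that

$$d(tu,M)\ge ct\quad(t\in T),\qquad\max_i d(tu,M_i)=o(t)\quad(t\to0,\ t\in T).$$

In case (ii), $T$ can be taken to be an interval $(0,t_1)$.

Choose $\varepsilon\in(0,s)$ such that $(1+2\mu)\varepsilon<c$ and $(0,\varepsilon)B(u,\varepsilon)\subset M_i$ for all $i\notin E$. Put $B:=B(u,\varepsilon)$. After intersecting $T$ with a small interval $(0,t_0]$, we may assume that $t<\varepsilon$ and $\max_i d(tu,M_i)<\varepsilon t$ on $T$. In case (ii) we may also assume $T=(0,t_0]$.

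For $t\in T$ and $v\in B$,

$$d(tv,M)\ge(c-\varepsilon)t>2\mu\varepsilon t\ge\mu\max_i d(tv,M_i).$$

Hence $tv\notin M$ and, by (3.1), $tv\notin\Gamma$. Therefore $\sigma_t(v):=J(tv)$ defines a continuous map $\sigma_t:B\to\mathcal P_E$. Since $B$ is convex, $\sigma_t$ is homotopic to a constant and its values lie in one component. This component is free, because $tB$ meets every $M_i$. Thus

$$\sigma_t\text{ is homotopic in }\mathcal P_E\text{ to a constant in a free component.}\tag{3.2}$$

(i) Let $Q\subset W(u,\varepsilon)$ be compact. For $v\in Q$ choose $r_v>0$ such that $(0,r_v)B(v,2r_v)$ misses $M_i$ for every $i\in\tau(v)$. Then

$$\tau(v)\subset\tau(w)\quad\text{and}\quad\tau(v)\subset J(tw),\qquad\forall w\in B(v,2r_v),\ \forall t\in(0,r_v).\tag{3.3}$$

Take a finite set $F\subset Q$ such that the balls $B(v,r_v)$, $v\in F$, cover $Q$. Define

$$\tau'(w):=\bigcup\{\tau(v)\mid v\in F,\ w\in B(v,r_v)\},\qquad w\in Q.$$

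This map is continuous, since the balls are open.

Suppose that $w\in B(v,r_v)\cap B(v',r_{v'})$ and $r_{v'}\le r_v$. Then $v'\in B(v,2r_v)$, so $\tau(v)\subset\tau(v')$. The sets in the union therefore form a chain, and $\tau'(w)$ is one of them. In particular, $\tau'$ takes values in $\mathcal P_E$.

Pick $t\in T$ smaller than all $r_v$, $v\in F$. By (3.3), $\tau'\subset\tau$ and $\tau'\subset\sigma_t$ on $Q$. By (F1) and (3.2), $\tau$ is $E$-trivial on $Q$. As $Q$ was arbitrary, this contradicts removability.

(ii) Define $h:W(u,\varepsilon)\times[0,t_0]\to\mathcal P_E$ by $h(v,t):=J(tv)$ for $t>0$ and $h(v,0):=\tau(v)$. It is continuous where $t>0$, since the $M_i$ are closed. It is continuous at each point $(v,0)$, since (3.3) holds for a suitable $r_v$. So $\tau$ is homotopic to $\sigma_{t_0}$ on $W(u,\varepsilon)$. By (3.2) it is $E$-trivial there, which contradicts weak removability. □

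We first determine the families that can be omitted when nothing is known about the tangent cones.

**Corollary 3.3** *For a family $\mathcal P$ of nonempty subsets of $I$, the following are equivalent:*

*(i) $\mathcal P$ has no free component;*

*(ii) for all closed sets $M_1,\dots,M_m\subset X$ and all $\bar x\in M$, the relations (1.1) hold whenever (1.3) holds, for some $\mu$, at the points of $\Gamma$ close to $\bar x$.*

**Proof.** Under (i), no $\mathcal P_E$ has a free component, since each of its components lies in one of $\mathcal P$. So $\mathcal P$ is removable at every $u$, with $Q=\emptyset$, and Theorem 3.2 applies.

Conversely, suppose that $\mathcal P$ has a free component. Let $\gamma:\mathbb R\to\mathcal P$ be a continuous 1-periodic map visiting all its members, and put

$$M_i:=\{0\}\cup\{x\ne0\mid i\notin\gamma(1/\|x\|)\}.$$

These sets are closed, $\Gamma=\emptyset$ and $M=\{0\}$. For some $s_i>0$, the set $M_i$ contains all spheres centered at $0$ of radii $1/(s_i+j)$, $j\in\mathbb N$. Hence $T_U(M_i,0)=X$ for every $i$, and (1.1) fails. □

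For $m=2$ and $\mathcal P=\{\{1\},\{1,2\}\}$ we have $\Gamma=M_1\setminus M_2$, and Corollary 3.3 gives [5, Theorem 3.1]. The choice $\mathcal P=\emptyset$ in Theorem 3.2 gives the rule under directional subtransversality. When the cones are known, much larger families may be removable. The following nonconvex example adapts [13, Example 1.2].

**Example 3.4** Let $X=\mathbb R\times\mathbb C^2$ and $\eta(z)=(2z_1\bar z_2,|z_1|^2-|z_2|^2)\in\mathbb R^3$. The restriction of $\eta$ to the unit sphere is the Hopf map onto $S^2$, which is not homotopic to a constant [9, Section 4.2]. Let $b_1,\dots,b_4$ be the vertices of a regular tetrahedron centered at $0\in\mathbb R^3$. Suppose that closed sets $M_i\ni0$ satisfy

$$T_B(M_i,0)=T_U(M_i,0)=\{(s,z)\mid\langle b_i,\eta(z)\rangle\le0\},\qquad i=1,\dots,4.$$

These cones intersect in $\mathbb R\times\{0\}$, and $I(u)=I$ for $u$ on this line.

Let $\mathcal P$ consist of all nonempty proper subsets of $I$. For $u$ on the line and $r>0$, the map $\tau$ sends the sphere $Q=\{u+(0,z)\mid\|z\|=r\}$ into $\mathcal P$. Suppose that $\tau|_Q$ extended to a continuous $\mathcal P$-valued map on the corresponding four-dimensional ball, and take $\rho_i$ from (F3). Then $y=\sum_i\rho_ib_i$ has no zero, because any three of the $b_i$ are independent. Also $\langle y,\eta\rangle>0$ on $Q$. So $\eta$ would be homotopic to $y|_Q$, and hence to a constant, in $\mathbb R^3\setminus\{0\}$. This is impossible.

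Thus $\mathcal P$ is removable at $u$. To obtain $T_U(M,0)=\mathbb R\times\{0\}$, it suffices to test (1.3) at the points near $0$ that violate all four constraints. If the $M_i$ cover a neighborhood of $0$, there is nothing to test.

We now turn to the converse. For the rest of this section $X=\mathbb R^n$ is Euclidean, $K_1,\dots,K_m$ are closed cones, not necessarily convex, and $K:=\bigcap_iK_i$. A *realization* of these cones is a system of closed sets $M_i\ni0$ such that

$$T_B(M_i,0)=T_U(M_i,0)=K_i,\qquad T_{DM}(M_i,0)=\operatorname{int}K_i.$$

The cones themselves form a realization. The maps $\tau$ and $I(\cdot)$, and hence removability, are the same for all realizations. We consider families such that

$$\mathcal P\text{ contains every nonempty value of }\tau.\tag{3.4}$$

This says that no test is imposed on the realization $M_i=K_i$, for which (1.1) is evident. The next lemma builds a counterexample from a homotopy.

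**Lemma 3.5** *Assume (3.4). Let $\emptyset\ne E\subset I$, and let $O$ be a relatively open subset of the unit sphere which meets $K$ and satisfies*

$$\operatorname{cl}O\subset K_i\quad(i\notin E),\qquad K\cap\operatorname{cl}O\cap\operatorname{int}K_i=\emptyset\quad(i\in E).\tag{3.5}$$

*(i) If $\tau$ is $E$-trivial on every compact subset of $\operatorname{cl}O\setminus K$, there is a realization with $\Gamma=\emptyset$ and $O\cap T_U(M,0)=\emptyset$.*

*(ii) If $\tau$ is $E$-trivial on $\operatorname{cl}O\setminus K$, there is a realization with $\Gamma=\emptyset$ and $M\cap(0,1)O=\emptyset$.*

*In both cases $M_i=K_i$ for $i\notin E$, and each $M_i$ coincides with $K_i$ on $\{x\mid d(x,K)>\|x\|^2\}$.*

**Proof.** By (3.4) and (3.5), $\tau$ maps $\operatorname{cl}O\setminus K$ into $\mathcal P_E$. In case (i) put, for $j\ge0$,

$$G_j:=(2^{-j-1},2^{-j})O,\qquad Q_j:=\{v\in\operatorname{cl}O\mid d(v,K)\ge2^{-j-2}\}.$$

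In case (ii) use only $G_0:=(0,1)O$ and $Q_0:=\operatorname{cl}O\setminus K$. The $G_j$ are open and disjoint, and their union $G$ has closure $[0,1]\operatorname{cl}O$.

For $x\ne0$ let $\theta(x):=d(x,K)/\|x\|^2$. If $x\in G_j$ and $\theta(x)\ge1/2$, then $d(x/\|x\|,K)\ge\|x\|/2$, so $x/\|x\|\in Q_j$.

By assumption there is a homotopy $h_j:Q_j\times[1/2,1]\to\mathcal P_E$ such that $h_j(\cdot,1)=\tau$ and $h_j(\cdot,1/2)$ is a constant $J_j$ in a free component. Choose a path $\gamma_j:[0,1/2]\to\mathcal P_E$ that visits all members of this component and ends at $J_j$. For $x\in G_j$ define

$$\sigma(x):=\begin{cases}\gamma_j(\theta(x)),&\theta(x)\le1/2,\\ h_j(x/\|x\|,\theta(x)),&1/2\le\theta(x)\le1,\\ \tau(x),&\theta(x)\ge1.\end{cases}$$

The formulas agree on the overlaps of their relatively closed domains. So $\sigma:G\to\mathcal P$ is continuous.

Consider the closed set

$$N:=\{x\in\operatorname{cl}G\mid d(x,K)\le\|x\|^2\}.$$

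Put $\sigma:=\tau$ on $X\setminus N$, which agrees with the previous definition on $G\setminus N$. Put $\sigma:=\emptyset$ on $N\setminus G$. For each $i$, the set $\{x\mid i\in\sigma(x)\}$ is the union of an open subset of $G$ and an open subset of $X\setminus N$. Hence

$$M_i:=\{x\mid i\notin\sigma(x)\}$$

is closed. For these sets $J=\sigma$, so $\Gamma=\emptyset$. Moreover, $0\in N\setminus G\subset M$ and $M\cap G=\emptyset$.

This proves the assertion about $M$ in (ii). In case (i), for $v\in O$ the set $G_0$ contains a ball centered at $\frac34v$, and $G_j=2^{-j}G_0$. Thus $v\notin T_U(M,0)$.

It remains to compute the tangent cones. Outside $N$ the sets $M_i$ and $K_i$ coincide. If $i\notin E$, both contain $N$, so they are equal.

Fix $i\in E$ and let $K':=K\cap[0,\infty)\operatorname{cl}O$. Then $T_B(N,0)\subset K'$. So, for $v\notin K'$, the sets $M_i$ and $K_i$ coincide on some $(0,\varepsilon)B(v,\varepsilon)$. Such a $v$ belongs to one of the three tangent cones to $M_i$ exactly when it belongs to the corresponding cone to $K_i$. In particular $T_B(M_i,0)\subset K_i$, and the open set $T_{DM}(M_i,0)$ lies in $\operatorname{int}K_i$. By (3.5) and $O\cap K\neq\emptyset$, the cone $K'$ misses $\operatorname{int}K_i$. We therefore only need to prove $K'\subset T_U(M_i,0)$.

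Let $v\in K'\setminus\{0\}$ and $0<\delta<\|v\|$. Choose $w\in B(v,\delta)\setminus K_i$. For all small $t>0$ we have $tv\in N$, $\theta(tv)=0$ and $\theta(tw)>1$. Let $\Lambda$ be the part of the segment from $tv$ to $tw$ that ends at the first point where $\theta=1/2$.

If $\Lambda$ lies in some $G_j$, then $\sigma$ takes all values of $\gamma_j$ on $\Lambda$. One of them omits $i$, so $\Lambda$ meets $M_i$. Otherwise, either $tv\notin G$ or $\Lambda$ meets the boundary of the set $G_j$ containing $tv$. In both situations $\Lambda$ meets $N\setminus G\subset M_i$. Hence $d(tv,M_i)\le\delta t$ for all small $t$, and $v\in T_U(M_i,0)$. □

**Theorem 3.6** *Let $K_1,\dots,K_m\subset\mathbb R^n$ be closed cones and let $\mathcal P$ satisfy (3.4). The following are equivalent:*

*(i) $\mathcal P$ is removable at every point of a dense subset of $K\setminus\{0\}$;*

*(ii) $T_U(M,0)=K$ for every realization that satisfies (1.3), for some $\mu$, at the points of $\Gamma$ close to $0$;*

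*(iii) $T_U(M,0)=K$ for every realization with $\Gamma=\emptyset$.*

*The equivalences also hold with "weakly removable" in (i) and $T_B(M,0)$ in (ii) and (iii).*

**Proof.** (i) ⇒ (ii) By Theorem 3.2, the closed cone $T_U(M,0)\subset K$ contains a dense subset of $K\setminus\{0\}$. So it equals $K$.

(ii) ⇒ (iii) If $\Gamma=\emptyset$, the metric requirement is vacuous.

(iii) ⇒ (i) Suppose that $\mathcal P$ is removable at no point of a nonempty relatively open set $U\subset K\setminus\{0\}$. Choose $u\in U$ such that $E:=I(u)$ has the least cardinality. Then $E\ne\emptyset$, since otherwise $\mathcal P_E$ would be empty and $\mathcal P$ would be removable at $u$. By rescaling, assume $\|u\|=1$.

For small $\varepsilon$ we have $B(u,\varepsilon)\subset\operatorname{int}K_i$ for $i\notin E$, and $K\cap B(u,\varepsilon)\subset U$. The choice of $u$ gives $I(v)=E$ on $K\cap B(u,\varepsilon)$. By (3.4), $W(u,\varepsilon)=B(u,\varepsilon)\setminus K$. Since $\mathcal P$ is not removable at $u$, we may also assume that $\tau$ is $E$-trivial on all compact subsets of this set. Lemma 3.5(i), with

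$$O=\{v\in B(u,\varepsilon/2)\mid\|v\|=1\},$$

gives a realization with $\Gamma=\emptyset$ and $u\notin T_U(M,0)$. This contradicts (iii).

For the last assertion, use Theorem 3.2(ii) and Lemma 3.5(ii) in the same argument. □

## 4 Consequences in optimization

We now specialize to systems (2.1) in a normed space, for which $\tau(v)=\{i\mid a_i(v)>0\}$. Put

$$E:=\{i\mid a_i=0\text{ on }L\},\qquad L^\circ:=\{u\in L\mid a_i(u)<0,\ \forall i\notin E\}.$$

For each $i\notin E$ choose a vector of $L$ on which $a_i$ is negative. Their sum belongs to $L^\circ$, and it follows that $L^\circ$ is dense in $L$. We have $I(u)=E$ on $L^\circ$. The Mangasarian–Fromovitz condition means that $E=\emptyset$.

Suppose $E\ne\emptyset$. Let $V$ be a complement of $Y:=\bigcap_{i\in E}\ker a_i$, and let $\pi:X\to V$ be the projection along $Y$. The space $V$ is finite dimensional and $\pi$ is continuous. Define

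$$\tau_E(v):=\{i\in E\mid a_i(v)>0\},\qquad v\in S_V.$$

For $u\in L^\circ$ and small $t>0$ we have $\tau_E(v)=\tau(u+tv)$. This set is nonempty, since otherwise $u+tv\in L\subset Y$ and so $v\in Y$. Under (3.4), $\tau_E$ therefore maps $S_V$ into $\mathcal P_E$.

**Definition 4.1** *A family $\mathcal P$ satisfying (3.4) is* essential *if $E=\emptyset$, or if $\tau_E:S_V\to\mathcal P_E$ is not homotopic to a constant.*

The choice of $V$ is irrelevant, since the $a_i$, $i\in E$, factor through $X/Y$. A subfamily of an essential family is essential whenever it satisfies (3.4).

**Theorem 4.2** *Let $a_1,\dots,a_m\in X^*\setminus\{0\}$ and let $\mathcal P$ satisfy (3.4).*

*(i) Suppose that $\mathcal P$ is essential. If a system (2.1) with these gradients satisfies (1.3) at the points of $\Gamma$ close to $\bar x$, then (2.2) holds. If, in addition, $\bar x$ is a local minimum point on $M$ of a function $f$ that is Fréchet differentiable at $\bar x$, then there are $\lambda_i\ge0$ such that*

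$$\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)=0.\tag{4.1}$$

*(ii) Suppose that $\mathcal P$ is not essential, $X=\mathbb R^n$ and $L\ne\{0\}$. Then there is a system (2.1) with these gradients at $\bar x=0$, differentiable everywhere and $C^\infty$ away from $0$, such that $\Gamma=\emptyset$ and $T_B(M,0)\ne L$. If $L$ is a subspace, the system can be chosen so that $0$ is a local minimum point on $M$ of a linear function for which (4.1) has no solution.*

**Proof.** (i) Let $u\in L^\circ$. If $E=\emptyset$, then $\mathcal P_E$ is empty. If $E\neq\emptyset$, then for small $r>0$ the restriction of $\tau$ to the compact set $u+rS_V$ is a copy of $\tau_E$, so it is not homotopic to a constant in $\mathcal P_E$. In both cases $\mathcal P$ is removable at $u$.

Theorem 3.2 gives $L^\circ\subset T_U(M,\bar x)$, and (2.2) follows by taking closures. At a local minimum point, $\nabla f(\bar x)\ge0$ on $T_B(M,\bar x)=L$. The Farkas lemma then gives (4.1).

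(ii) Here $E\ne\emptyset$ and $\tau_E$ is homotopic to a constant. The component of this constant contains all values of $\tau_E$. It is free, because $\tau_E(v)\cap\tau_E(-v)=\emptyset$.

Take a unit vector $u\in L^\circ$. Let $O$ be an open neighborhood of $u$ in the unit sphere such that $a_i<0$ on $\operatorname{cl}O$ for $i\notin E$. If $L$ is a subspace, then $E=I$ and we take the whole sphere. Condition (3.5) holds for $K_i=\{a_i\le0\}$. On $\operatorname{cl}O\setminus L$ we have $\pi v\ne0$ and $\tau(v)=\tau_E(\pi v/\|\pi v\|)$, so $\tau$ is $E$-trivial there. Lemma 3.5(ii) gives a realization with $\Gamma=\emptyset$ and $M\cap(0,1)O=\emptyset$. In particular, $u\notin T_B(M,0)$.

We describe these sets by functions. For $i\notin E$ take $g_i=a_i$. For $i\in E$ we have $L\subset\ker a_i$, so $M_i$ agrees with $\{a_i\le0\}$ wherever $|a_i(x)|>\|a_i\|\|x\|^2$. Like every closed subset of $\mathbb R^n$, $M_i$ is the zero set of a $C^\infty$ function $\psi_i\ge0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $g_i(0):=0$ and

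$$g_i(x):=\chi\!\left(\frac{a_i(x)}{\|a_i\|\|x\|^2}\right)a_i(x)+\|x\|^2\psi_i(x),\qquad x\ne0.$$

The first term is nonpositive on $M_i$ and nonnegative outside it. Hence $\{g_i\le0\}=M_i$. Also $g_i(x)-a_i(x)=O(\|x\|^2)$ near $0$, so $\nabla g_i(0)=a_i$.

If $L$ is a subspace, then $0$ is isolated in $M$, so it is a local minimum point of $f=\langle u,\cdot\rangle$ on $M$. Applying (4.1) to $u$ would give $1=0$. □

Given a system (2.1), let $\mathcal P^*$ consist of the nonempty sets that are values of $\tau$, or are equal to $J(x)$ for points $x$ arbitrarily close to $\bar x$. For this family, $\Gamma$ misses a neighborhood of $\bar x$. By Theorem 4.2(i), the condition

$$\mathcal P^*\text{ is essential}\tag{T}$$

is a constraint qualification. It uses only the gradients at $\bar x$ and the list of violation sets that occur nearby. The Mangasarian–Fromovitz condition implies (T) by definition. For $C^1$ data, so does the metric inequality.

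**Proposition 4.3** *Suppose that the functions in (2.1) are $C^1$ near $\bar x$ and that (1.3) holds on a neighborhood of $\bar x$. Then (T) holds.*

**Proof.** We first show that no $J\in\mathcal P^*$ admits a relation $\sum_{i\in J}\lambda_ia_i=0$ with all $\lambda_i>0$. Necessary conditions of this kind are familiar for error bounds; compare [11, Proposition 3.1] and [1].

If $J=\tau(v)$, evaluating the relation at $v$ gives a contradiction. Otherwise $J=J(x_n)$ with $x_n\to\bar x$. Put $d_n:=d(x_n,M)>0$ and choose $z_n\in M$ with $\|x_n-z_n\|\le2d_n$. The relation and the continuity of the gradients give

$$\sum_{i\in J}\lambda_ig_i(x_n)\le\sum_{i\in J}\lambda_i\big(g_i(x_n)-g_i(z_n)\big)=o(d_n).$$

All terms on the left are positive, so $g_i(x_n)=o(d_n)$ for $i\in J$. Choose $e_i$ with $a_i(e_i)=-2$. Then $x_n+g_i(x_n)e_i\in M_i$ for $i\in J$ and large $n$, while $x_n\in M_i$ for $i\notin J$. Thus $\max_id(x_n,M_i)=o(d_n)$, contrary to (1.3).

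Now suppose that (T) fails. Then $E\neq\emptyset$ and $\tau_E$ extends to a continuous map $\sigma:D_V\to\mathcal P_E^*$. As in [13], put $y(v):=\sum_{i\in E}\rho_i(v)a_i$, with $\rho_i$ from (F3). By the first part, $y(v)\ne0$. Since $y(v)$ vanishes on $Y$, its restriction to $V$ is nonzero as well. On $S_V$ we have $\rho_i(v)>0$ exactly when $a_i(v)>0$, for $i\in E$, so $y(v)(v)>0$. This contradicts (F4). □

**Example 4.4** Consider the gradients of Example 2.2 and the family $\mathcal P$ listed in (2.3). It satisfies (3.4), $E=I$, and $V$ can be taken to be the $(x,y)$-plane. Suppose that $\tau_E$ extends to a continuous $\sigma:D_V\to\mathcal P$. With $\rho_i$ from (F3), consider the vector field

$$\big(\rho_1-\rho_2,\ \rho_3-\rho_4+\rho_1\rho_2\big).$$

Where $\sigma=\{1,2\}$, its second coordinate is positive. Elsewhere at most one function in each pair $(\rho_1,\rho_2)$, $(\rho_3,\rho_4)$ is positive, and not all four vanish. So the field has no zero. On $S_V$ its inner product with $v$ is positive, which contradicts (F4).

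Hence $\mathcal P$ is essential. Every system (2.1) with these gradients whose nonempty violation sets belong to (2.3) satisfies (T). This includes the polynomial system of Example 2.2.

**Remark 4.5** By [5, Proposition 3.3], the metric hypotheses of [5, Corollaries 3.7 and 3.8] imply (1.3). For $C^1$ data these corollaries therefore follow from Proposition 4.3 and Theorem 4.2. Examples 2.2 and 4.4 show that, for $C^1$ systems (2.1), condition (T) is strictly weaker than (1.3). It can hold even when the directional form of (1.3) fails in every nonzero direction of $L\neq\{0\}$.

When $\dim V=1$, a family is essential exactly when the two values of $\tau_E$ lie in different components of $\mathcal P_E$, which is easy to check. One might hope for a finite test in general, for instance by ranks or homology groups. No such test can be both necessary and sufficient, even when $\dim V=2$.

**Theorem 4.6** *There is no algorithm which, given nonzero vectors $a_1,\dots,a_m\in\mathbb Z^3$ (with $m$ part of the input) and a family $\mathcal P$ satisfying (3.4), decides whether $T_B(M,0)=L$ for every system (2.1) on $\mathbb R^3$ that has these gradients at $0$ and satisfies $\Gamma=\emptyset$.*

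**Proof.** By the Novikov–Boone theorem [15, Chapter 12], there is a finitely presented group for which no algorithm decides whether a given word $w$ represents the identity. Add a generator $c$ and the relation $c=w$, and form the two-dimensional complex of the new presentation. The circle corresponding to $c$ is contractible in this complex exactly when $w=1$.

Divide each generating circle into three edges. Triangulate each disc using an inner polygon of new vertices and a center. This effectively produces a finite simplicial complex $\Sigma$, with vertices $1,\dots,p$, in which the circle of $c$ has vertices $1,2,3$ and $\{1,2,3\}$ is not a simplex. We regard $\Sigma$ as the family of its nonempty simplices and write $|\Sigma|$ for the polyhedron.

Let $b_1=(1,0,0)$, $b_2=(0,1,0)$ and $b_3=(-1,-1,0)$. Take

$$I:=\{1,\dots,p\}\times\{1,2,3\},\qquad a_{(j,k)}:=b_k.$$

Then $L$ is the third coordinate axis and $E=I$. Let $V$ be the plane of the first two coordinates. Define

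$$A_k:=\{1,\dots,p\}\times\{k\}\quad(k\le3),\qquad A_j:=\{j\}\times\{1,2,3\}\quad(j\ge4).$$

For $S\in\Sigma$ put $A(S):=\bigcup_{j\in S}A_j$, and let $\mathcal P:=\{A(S)\mid S\in\Sigma\}$.

We claim that $A_j\subset A(S)$ implies $j\in S$. For $j\le3$, the element $(1,j)$ belongs only to $A_j$. For $j\ge4$, choose $k\in\{1,2,3\}\setminus S$. The element $(j,k)$ belongs only to $A_j$ and $A_k$, which proves the claim. So $S\mapsto A(S)$ is an order isomorphism, and hence a homeomorphism, from $\Sigma$ onto $\mathcal P$. The family $\mathcal P$ satisfies (3.4), and $\tau_E$ corresponds to

$$\tau_0:S_V\to\Sigma,\qquad\tau_0(v):=\{k\le3\mid\langle b_k,v\rangle>0\}.$$

Let $f_0(v)\in|\Sigma|$ have barycentric coordinates proportional to $\max\{\langle b_k,v\rangle,0\}$ at the vertices $k=1,2,3$, and zero at the others. The loop $f_0$ runs once around the circle of $c$, and the support of $f_0(v)$ is $\tau_0(v)$.

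If $f_0$ extends continuously to $D_V$, taking supports gives a continuous extension of $\tau_0$. Conversely, suppose that $\sigma:D_V\to\Sigma$ extends $\tau_0$ continuously. Normalizing the functions in (F3) gives a continuous $f:D_V\to|\Sigma|$ whose support at each point is given by $\sigma$. On $S_V$ the points $f(v)$ and $f_0(v)$ lie in the same simplex, so these two loops are homotopic. Hence $f_0$ is contractible.

Thus $\mathcal P$ is essential exactly when $w\ne1$. By Theorem 4.2, an algorithm as in the statement would solve the word problem. □

## 5 Concluding remarks

For the tangent cone intersection rule, part of the metric inequality, and sometimes all of it, can be replaced by information on which constraints are violated together. This information is lost when the old constraints are merged into a single set, as in (1.2). Corollary 3.3 and Theorem 3.6 determine how much of the inequality can be omitted, respectively without and with knowledge of the tangent cones.

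The converse results have limits. Theorem 3.6 is finite dimensional, assumes (3.4), and concerns all realizations of given cones. In particular, it does not say that (T) is necessary for an individual system to satisfy (2.2). The counterexamples in Theorem 4.2(ii) need not be $C^1$ at the reference point. We have not determined which further families become admissible when only $C^1$ systems are considered.

## References

[1] R. Andreani, G. Haeser, R.W. Prado, L.D. Secchin, *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, preprint, Optimization Online, 2025, revised 2026.

[2] D.P. Bertsekas, A.E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, Journal of Optimization Theory and Applications, 114 (2002), 287–343.

[3] M. Bivas, M. Krastanov, N. Ribarska, *On tangential transversality*, arXiv:1810.01809.

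[4] V.G. Boltyanskii, *The method of tents in the theory of extremal problems*, Russian Mathematical Surveys, 30 (1975), no. 3, 1–54.

[5] M. Durea, D. Maxim, R. Strugariu, *On a metric condition on sets and its consequences in optimization*, Preprint Series of the Octav Mayer Institute of Mathematics, no. 13-2020.

[6] P. Franek, M. Krčál, *Robust satisfiability of systems of equations*, arXiv:1402.0858.

[7] H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued and Variational Analysis, 21 (2013), 151–176.

[8] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM Journal on Control, 12 (1974), 229–236.

[9] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[10] M.R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

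[11] M.H. Li, K.W. Meng, X.Q. Yang, *On error bound moduli for locally Lipschitz and regular functions*, arXiv:1608.03360.

[12] M.C. McCord, *Singular homology groups and homotopy groups of finite topological spaces*, Duke Mathematical Journal, 33 (1966), 465–474.

[13] O.R. Musin, *Homotopy invariants of covers and KKM type lemmas*, arXiv:1505.07629.

[14] S.M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM Journal on Numerical Analysis, 13 (1976), 497–513.

[15] J.J. Rotman, *An Introduction to the Theory of Groups*, 4th edition, Springer, New York, 1995.

[16] R.E. Stong, *Finite topological spaces*, Transactions of the American Mathematical Society, 123 (1966), 325–340.
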